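\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{The Exact Peak Exponent of Gain-Limited Learning\\ in Over-Actuated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must the state of an unstable linear system become while a controller learns to use its $d$ actuators? We answer this as $d\to\infty$, for a fixed state matrix, a fixed controllable input Gramian and Gaussian noise. The controller may add scheduled Gaussian probing to any adaptive feedback of gain at most $\kappa$, where $\kappa$ suffices to stabilize the known system and $\kappa^2\log d=o(d)$. The minimax peak is $\exp((\Phi+o(1))d/\kappa^2)$, where $\Phi>0$ is an integral of the best growth rates attainable with smaller gains. We also find the exact exponent when the actuators form finitely many known banks with proportional Gramians. If the banks are equally strong per actuator, switching among them does not lower the exponent. Optimistic algorithms obey a gain limit automatically. In a scalar example, the state bound $\mathcal O((n+d_i)^{n+d_i})$ of Chekan, Azizzadenesheli and Langbort for exploration with $d_i$ actuators improves to $e^{\mathcal O(d_i)}$, and cannot be brought below $e^{d_i/45}$.
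\end{abstract}

\section{Introduction}

Online linear quadratic (LQ) control is well understood once a stabilizing controller is available. The regret then grows like $\sqrt T$, and its optimal dependence on the dimensions is known \citep{sf}. Without such a controller, the state may first go through a very large transient. For $n$ states and $d$ actuators, the guarantees for algorithms based on optimism in the face of uncertainty (OFU) contain a factor $(n+d)^{n+d}$ \citep{as,lale}. \citet{cal} proposed to shrink this factor in over-actuated systems. Their algorithm closes the loop through a mode of $d_i<d$ actuators during initial exploration, and switches to full actuation afterwards. The factor becomes $(n+d_i)^{n+d_i}$.

That argument compares two upper bounds. It leaves open whether the number of actuators has any real cost, and how much switching can save. Table~\ref{tab} lists the closest results. The randomized lower bound of \citet{ch} does not decide the matter, because its input matrix is the known identity and its difficulty lies in a large unknown state matrix.

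\begin{table}[h]
\centering\small
\caption{Bounds on the learning transient}\label{tab}
\begin{tabular}{llll}
\hline\hline
Work & Size & Type & Setting\\
\hline
\citet{lale} & $\mathcal O((n+d)^{n+d})$ & upper & OFU\\
\citet{cal} & $\mathcal O((n+d_i)^{n+d_i})$ & upper & OFU with switching\\
\citet{znq} & $e^{\mathcal O(k\log k+\log n+d)}$ & upper & $k$ unstable eigenvalues$^*$\\
\citet{ch} & $2^{\Omega(n)}$ & lower & any controller, $B=I$\\
Corollary~\ref{cor:modes} & $e^{(\Phi+o(1))d/\kappa^2}$ & both & gain $\kappa$, fixed $n$\\
\hline
\end{tabular}

\smallskip
$^*$ under spectral assumptions; an eigenvalue-gap term is omitted.
\end{table}

The algorithms of \citet{cal} apply a state feedback of bounded gain plus Gaussian probing noise. We determine the best peak for all controllers of this form, including the constant in the exponent, when $n$ is fixed and $d$ grows. The feedback may be nonlinear and randomized, and it may switch modes at every step. Three conclusions follow.
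\begin{enumerate}
\item At constant gain, the peak is exponential in $d$ for every unstable controllable plant in our model, even a scalar one.
\item Among banks with proportional Gramians, switching helps only through differences in strength per actuator. With equally strong banks, no switching rule has a better exponent than a controller with the same gain that ignores the banks.
\item Switching can nevertheless help OFU by an exponential factor. Optimism caps the feedback gain, and a smaller mode raises the cap.
\end{enumerate}
The gain restriction cannot be dropped: our upper bound is $e^{o(d)}$ as soon as $\kappa\to\infty$.

Other lower bounds concern different sources of difficulty. \citet{tsiamis} prove hardness exponential in $n$ for under-actuated systems. \citet{sf} and \citet{perdomo} show that regret must grow polynomially with $d$, even for stable plants. \citet{ho26} finds the exact minimax peak of a scalar plant with an unknown pole, one known actuator and adversarial noise. On the constructive side, \citet{hwq} and \citet{znq} avoid a blow-up exponential in $n$ by learning only the unstable subspace, but the latter bound remains exponential in $d$. We know of no earlier lower bound that is exponential in $d$ at fixed $n$ for randomized controllers, and of no earlier exact exponent for this problem.

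Section~\ref{sec:setup} sets up the problem. Section~\ref{sec:results} gives the controller and the main results, and Section~\ref{sec:example} applies them to the algorithm of \citet{cal}. Section~\ref{sec:conclusion} concludes. The proofs are in Section~\ref{sec:analysis}, with the deterministic lemmas in Section~\ref{sec:appendix}.

\section{Assumptions and Problem Formulation}\label{sec:setup}

The dynamics and the stage cost are
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+Bu_t+\omega_{t+1},\qquad c_t=x_t^\top Qx_t+\|u_t\|^2,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^d$, $x_0=0$, and the $\omega_t$ are independent $\mathcal N(0,I_n)$ vectors. For a controllable model $\Theta=(A\;B)^\top$, let $P(\Theta)$ be the Riccati solution, $K(\Theta)$ the optimal gain and $J(\Theta)=\tr P(\Theta)$ the optimal average cost. With $\Theta_*$ the true model, the peak and the regret are
\[
X_T=\max_{t\le T}\|x_t\|,\qquad \mathcal R_T=\sum_{t=1}^T\big(c_t-J(\Theta_*)\big).
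\]

\begin{assum}[Plant]\label{as:plant}
The $n\times n$ matrices $A$, $Q\succ0$ and $W\succeq0$ are fixed while $d\to\infty$. The spectral radius $a$ of $A$ exceeds $1$. The pair $(A,F)$ is controllable, where $F=W^{1/2}$.
\end{assum}

\begin{assum}[Side information]\label{as:side}
The actuators form $p$ banks, $B=(B_1\,\cdots\,B_p)$. Bank $j$ has $\alpha_jd$ actuators and strength $\mu_j$. The numbers $p$, $\alpha_j>0$ and $\mu_1\ge\dots\ge\mu_p>0$ are fixed, with $\sum_j\alpha_j=\sum_j\alpha_j\mu_j=1$. The matrix $B$ belongs to
\[
\cD=\big\{B:\ \|B_jB_j^\top-\alpha_j\mu_jW\|\le\alpha_jd^{-1/4}\text{ for all }j\big\}.
\]
\end{assum}

Here $d$ runs over values for which all $\alpha_jd$ are integers. A \emph{mode} is a nonempty union of banks. For $p=1$ the assumption says only that the input Gramian $BB^\top$ is within $d^{-1/4}$ of $W$, and this follows from the assumption for any $p$. We write $\lambda_1\ge\dots\ge\lambda_d$ for the strengths of the individual actuators, so that $\lambda_k=\mu_j$ in bank $j$.

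\begin{defn}\label{def:gain}
A \emph{gain-$\kappa$ controller} applies
\[
u_t=\bar u_t+\nu_t,\qquad \|\bar u_t\|\le\kappa\|x_t\|.
\]
The probing noises $\nu_t\sim\mathcal N(0,\sigma_t^2I_d)$ are independent of each other and of $\omega$, with a deterministic schedule $d\ge\sigma_0\ge\sigma_1\ge\dots\ge0$. The feedback $\bar u_t$ is any measurable function of $x_0,\dots,x_t$, the probing noises and an independent random seed.
\end{defn}

The answer depends on what a limited gain can achieve when the plant is known. A \emph{$(g,\eta)$-path} is a sequence with
\begin{equation}\label{eq:path}
y_{t+1}=Ay_t+Fv_t+e_t,\qquad \|v_t\|\le g\|y_t\|,\qquad \|e_t\|\le\eta\|y_t\|.
\end{equation}
Define
\[
h_m(g,\eta)=\sup_{\|y_0\|=1}\ \min_{(g,\eta)\text{-paths}}\|y_m\|,\qquad
\rho(g,\eta)=\inf_{m\ge1}h_m(g,\eta)^{1/m}.
\]
Paths can be scaled and concatenated, so $h_m$ is submultiplicative and the infimum is also a limit. We omit $\eta$ when it is zero. Then $\rho(g)$ is the stabilization radius of the family $\{A+FK:\|K\|\le g\}$, in the sense of \citet{jm}. It is nonincreasing, $\rho(0)=a$, and by controllability it vanishes for large $g$. Put
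\[
f(g)=\log\max\{1,\rho(g)\},
\]
with $f(g)=f(0)$ for $g<0$.

\begin{assum}[Gain]\label{as:gain}
There is a fixed $\kappa_0$ with $\rho(\kappa_0)<1$. The gain $\kappa$ may depend on $d$, and satisfies $\kappa\ge\kappa_0$ and $\kappa^2\log d=o(d)$.
\end{assum}

We set $N=d/\kappa^2$ and $T_0=\lfloor\kappa_0^2N\rfloor\le d$. Note that $\log d=o(N)$. The abbreviation w.h.p.\ means with probability tending to $1$ as $d\to\infty$. Positive constants $c,C$ may depend on the fixed data, but not on $d$ or $B$.

\section{Overview of Results and Strategy}\label{sec:results}

We first give the intuition. Each step reveals the action of $B$ on one input direction. After $t$ steps, the known directions carry at best a fraction $(\lambda_1+\dots+\lambda_t)/d$ of the Gramian $W$. A gain $\kappa$ spent on these directions acts like a gain $g_t$ on the known plant, so the state grows at rate $\rho(g_t)$. This suggests the peak $e^{\cE}$, where
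\begin{equation}\label{eq:E}
g_t=\sqrt{\frac{\lambda_1+\dots+\lambda_t}{N}},\qquad \cE=\sum_{t=1}^df(g_t).
\end{equation}
The $\lambda_k$ are nonincreasing with mean $1$, so
\begin{equation}\label{eq:gt}
t/N\le g_t^2\le\mu_1t/N.
\end{equation}
In particular, only the terms $t\le T_0$ contribute to $\cE$.

Our controller runs Algorithm~\ref{alg:A} and then Algorithm~\ref{alg:B}. It is given $n,d,\kappa,\kappa_0$ and the ordered list of banks. It knows neither $A$, $W$ nor the values $\mu_j$.

\begin{algorithm}[h]
\caption{Identification of the state matrix}\label{alg:A}
\begin{algorithmic}[1]
\STATE Draw a uniformly random orthonormal basis of the input space of each bank. List these vectors as $q_1,\dots,q_d\in\R^d$, in the order of the banks.
\STATE Apply $t_1=\lceil\sqrt{N\log d}\,\rceil$ zero inputs.
\FOR{$i=1,\dots,n$}
\STATE Apply $n$ zero inputs, the impulse $d^8q_i$, and $n$ more zero inputs. Replace the impulse by $0$ if it would violate the gain limit.
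\ENDFOR
\STATE Let $\hat A$ be the least squares fit of $x_{t+1}$ on $x_t$ over the $2n^2$ zero-input steps of the loop.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Progressive activation}\label{alg:B}
\begin{algorithmic}[1]
\STATE Set $m=\lceil\sqrt{\log N}\,\rceil$ and $k=0$. Repeat the block formed by lines 2--5. Whenever $\|x_t\|<d^6$, abandon the block, apply $u_t=0$, and start a new block at time $t+1$.
\STATE Set $\hat Y=(\hat y_1\cdots\hat y_k)$ and $U=(q_1\cdots q_k)\hat Y^\top\big((\hat Y\hat Y^\top)^{1/2}\big)^\dagger\in\R^{d\times n}$, with $U=0$ if $k=0$.
\STATE For $i=1,\dots,n$, apply $\kappa\|x_t\|$ times column $i$ of $U$, and let column $i$ of $\hat F$ be $(x_{t+1}-\hat Ax_t)/\|x_t\|$.
\STATE Choose $n\times n$ matrices $K_1,\dots,K_m$ of norm at most $1$ that minimize $\|(\hat A+\hat FK_m)\cdots(\hat A+\hat FK_1)x_t\|$.
\STATE For $i=1,\dots,m$, apply $u_t=(1-\frac1d)\kappa UK_ix_t+\frac\kappa d\|x_t\|q_{k+1}$, record
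\[
\hat y_{k+1}=\frac{d}{\|x_t\|}\Big(x_{t+1}-\hat Ax_t-(1-\tfrac1d)\hat FK_ix_t\Big),
\]
and increase $k$ by one. Once $k=T_0$, omit the term in $q_{k+1}$ and keep $k$ fixed.
\end{algorithmic}
\end{algorithm}

\subsection{Main steps and the peak exponent}

Algorithm~\ref{alg:A} lets the state grow until the noise is negligible, and then estimates $A$. Algorithm~\ref{alg:B} spends almost all of its gain on the directions already learned, and uses the rest to measure one new vector $\hat y_k\approx\kappa Bq_k$ per step. Line~3 measures the feedback channel afresh in every block, so estimation errors do not accumulate. Since $\|U\|\le1$, this is a gain-$\kappa$ controller with no probing noise. Identification by large impulses comes from \citet{ch}, and probes proportional to $\|x_t\|$ are used by \citet{hwq} and \citet{znq}.

\begin{thm}[Exact exponent]\label{thm:main}
Under Assumptions~\ref{as:plant}--\ref{as:gain}, $cN\le\cE\le T_0\log a$ for large $d$, and the following hold.
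\begin{enumerate}
\item For every gain-$\kappa$ controller, even one that knows $A$, $W$ and all banks and strengths, there is $B\in\cD$ for which w.h.p.
\[
\log X_{T_0}\ge(1-o(1))\,\cE.
\]
\item Uniformly over $B\in\cD$, Algorithms~\ref{alg:A} and~\ref{alg:B} achieve w.h.p.
\[
\log X_T\le(1+o(1))\,\cE\qquad\text{for all }T\le e^d.
\]
\end{enumerate}
\end{thm}

The main difficulty in part (1) is that $\rho$ refers to the worst initial direction. A controller might try to keep the state near directions that grow more slowly. We show that an initial period of almost free growth rules this out. No continuity of $\rho$ and no eigenvalue gap is assumed.

\subsection{The value of choosing a mode}

Define
\[
\Phi=\Phi(A,W)=\int_0^\infty 2g\,f(g)\,dg.
\]
For $n=1$ we have $\rho(g)=\max\{0,a-g\sqrt W\}$, and integration gives
\begin{equation}\label{eq:scalar}
\Phi=\frac1W\Big(a^2\log a-\frac{(a-1)(3a-1)}2\Big).
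\end{equation}

\begin{cor}\label{cor:modes}
Under Assumptions~\ref{as:plant}--\ref{as:gain},
\[
\frac{\Phi d}{\mu_1\kappa^2}-\log a\le\cE\le\frac{\Phi d}{\kappa^2}.
\]
If all strengths are equal, the minimax peak over gain-$\kappa$ controllers is $\exp((\Phi+o(1))d/\kappa^2)$, whatever the partition into banks. It is attained by treating all actuators as one bank.
\end{cor}

\begin{proof}
We have $\Phi=\int_0^\infty f(\sqrt y)\,dy$. Use \eqref{eq:gt} and compare the monotone sum \eqref{eq:E} with this integral. Equal strengths mean $\mu_1=1$. The last claim is Theorem~\ref{thm:main}(2) with $p=1$.
\end{proof}

Thus the side information can reduce the exponent by at most the factor $\mu_1$, the ratio of the largest strength to the average. The corollary also ranks modes. Regard a mode with $d_i$ actuators and Gramian $W_i$ as a one-bank plant of its own, and suppose that it satisfies the assumptions. Rescaling $g$ shows that $\Phi(A,cW)=\Phi(A,W)/c$. The exponent of the mode is therefore asymptotic to
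\[
d_i\Phi(A,W_i)/\kappa^2=\Phi(A,W_i/d_i)/\kappa^2.
\]
It depends on the mode only through its Gramian per actuator.

\subsection{Optimistic controllers}\label{sec:ofu}

Let $\Theta_*^i$ be the true model of mode $i$. Call a controller \emph{optimistic} if it acts as follows. At time $t$ it selects a mode $i(t)$ and a controllable model $\tilde\Theta_t$ of that mode. It applies $K(\tilde\Theta_t)x_t$ through the mode, plus probing noise as in Definition~\ref{def:gain}. Moreover, w.h.p.\ and uniformly over $\cD$,
\begin{equation}\label{eq:opt}
J(\tilde\Theta_t)\le J(\Theta_*^{i(t)})+1\qquad\text{for all }t\le d.
\end{equation}

The exploration algorithm IExp of \citet{cal} follows this pattern. It stays in one mode $i$ and writes $x_{t+1}=\Theta_*^{i\top}z_t+w_{t+1}$. The regressor $z_t\in\R^{n+d_i}$ consists of the state and the inputs of the mode, probing included. The disturbance $w_{t+1}$ consists of $\omega_{t+1}$ and the effect of probing the other actuators. The side information is a set of models, containing $\Theta_*^i$, on which
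\begin{equation}\label{eq:S}
\|\tilde\Theta\|_F\le S,\qquad\|\tilde A+\tilde BK(\tilde\Theta)\|\le\Upsilon<1,\qquad\|K(\tilde\Theta)\|\le\bar\kappa.
\end{equation}
We take $S,\bar\kappa\ge1$ and unit regularization, $V_t=I+\sum_{r<t}z_rz_r^\top$. IExp changes its model whenever $\det V_t$ has more than doubled since the last change. The new model minimizes $J$ to within $1/\sqrt t$ over the part of this set that lies in the ellipsoid
\[
\tr\big((\Theta-\hat\Theta_t)^\top V_t(\Theta-\hat\Theta_t)\big)\le\beta_t
\]
around the regularized least squares estimate. The number $\beta_t$ is at most a polynomial in the dimensions and parameters, times $1+\log(\det V_t/\delta)$. With probability $1-\mathcal O(\delta)$, all these ellipsoids contain $\Theta_*^i$ \citep{as,cal}, and then \eqref{eq:opt} holds.

\begin{thm}[Optimism]\label{thm:ofu}\leavevmode
\begin{enumerate}
\item Every controllable model satisfies $\|K(\tilde\Theta)\|^2\le J(\tilde\Theta)-\tr Q$. Consequently, under Assumptions~\ref{as:plant} and~\ref{as:side}, every optimistic controller has $X_d\ge e^{cd}$ w.h.p.\ for some $B\in\cD$.
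\item Let $n$ and $d_i$ be arbitrary, and run IExp under \eqref{eq:S} up to time $T$. Suppose that its ellipsoids contain $\Theta_*^i$, that $\beta_t\le\beta$, and that $\|\nu_t\|,\|w_t\|\le\bar w$ throughout, with $\bar w>0$. Then, for a universal constant $C$,
\[
X_T\le(\sqrt\beta+\bar w)\exp\Big(C(n+d_i)\log^2\frac{2S\bar\kappa}{1-\Upsilon}\Big).
\]
\end{enumerate}
\end{thm}

\subsection{Regret bound}

The same exponent governs the start-up term of the regret.

\begin{cor}\label{cor:regret}
Let Assumptions~\ref{as:plant}--\ref{as:gain} hold, and let $T_0\le T\le e^{o(N)}$. Every gain-$\kappa$ controller has $\mathcal R_T\ge e^{(2-o(1))\cE}$ w.h.p.\ for some $B\in\cD$. Algorithms~\ref{alg:A} and~\ref{alg:B} have $\mathcal R_T\le e^{(2+o(1))\cE}$ w.h.p.\ for every $B\in\cD$.
\end{cor}

\section{Worked Example}\label{sec:example}

Take $n=1$, $A=2$, $W=4$ and $Q=p$, with $p$ banks of equal size and strength. By \eqref{eq:scalar},
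\[
\Phi=\log2-\tfrac58>\tfrac1{15}.
\]
For large $d$, every mode satisfies the side information of \citet{cal} with $S=3$, $\Upsilon=1/4$ and $\bar\kappa=\sqrt{3p}$. These constants do not depend on $d$.

\begin{cor}\label{cor:example}
In this example, run IExp in a mode with $d_i$ actuators. Use $\delta=1/d$, its prescribed probing variance $2\bar\kappa^2$, and a duration $d\le T_c\le e^d$. Then w.h.p.
\[
\frac{d_i}{45}\le\log X_{T_c}\le C\,d_i\log^2(2p).
\]
The lower bound holds for some $B\in\cD$, the upper bound holds for every $B\in\cD$, and $C$ is universal.
\end{cor}

For fixed $p$, the worst-case peak of IExp is therefore $e^{\Theta(d_i)}$. Its logarithm is at least $d/45$ with all actuators, and at most $Cd\log^2(2p)/p$ with one bank. For large $p$, this proves an exponential advantage for the smaller mode, as \citet{cal} intended.

The advantage comes from the gain. With all actuators, \eqref{eq:opt} and Theorem~\ref{thm:ofu}(1) keep the gain below $\sqrt3$, although the side information permits $\sqrt{3p}$. With gain $\sqrt{3p}$, our controller attains the logarithmic peak $(\Phi/3+o(1))d/p$ without knowing the banks. No switching rule with that gain has a smaller exponent.

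\section{Conclusion}\label{sec:conclusion}

For fixed state dimension and many actuators, we determined the optimal peak exponent of gain-limited controllers. It is set by the gain and by the authority per actuator. The result covers optimistic algorithms, and shows that the exponential dependence on the size of the exploration mode is real.

Several questions remain. We do not treat a state dimension that grows with $d$, or several banks whose Gramians are not proportional. Our controller is designed for the peak: we claim neither an efficient implementation of its planning step nor $\sqrt T$ regret over long horizons.

\section{Analysis}\label{sec:analysis}

We use two deterministic lemmas, proved in the Appendix. Say that a sequence $(y_t)$ has an \emph{$(\eta,\ell)$-free start} if
\[
\|y_{t+1}-Ay_t\|\le\eta\|y_t\|\quad(0\le t\le\ell),\qquad \|y_\ell\|\ge(a-\eta)^\ell\|y_0\|>0.
\]

\begin{lem}[Growth after a free start]\label{lem:growth}
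Let $0\le g<g'$ and $\rho(g')>1$. There is $\eta\in(0,1)$ such that, for every sufficiently large $\ell$, there is $c\in(0,1]$ with the following property. Every $(g,\eta)$-path $y_0,\dots,y_T$ with an $(\eta,\ell)$-free start satisfies
\[
\|y_t\|\ge c\,\rho(g')^{t-s}\|y_s\|\qquad(\ell<s\le t\le T).
\]
\end{lem}

\begin{lem}[Shifting the gain]\label{lem:shift}
For $\varepsilon>0$, $\ \sum_{t=1}^{T_0}\big(f(g_t-\varepsilon)-f(g_t+\varepsilon)\big)\le C(\varepsilon N+1)$, with $C$ independent of $\varepsilon$.
\end{lem}

Throughout, $\psi\in\mathbb C^n$ is a unit left eigenvector of $A$ for an eigenvalue of modulus $a$. Controllability gives $\psi^*W\psi>0$.

\subsection{Lower bound (proof of Theorem~\ref{thm:main}(1))}

Fix a gain-$\kappa$ controller. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and draw
\[
B=FG\Lambda^{1/2}/\sqrt d,
\]
where $G\in\R^{n\times d}$ has independent standard Gaussian entries. By Chebyshev's inequality, $B\in\cD$ w.h.p. The closed loop is
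\begin{equation}\label{eq:loop}
x_{t+1}=Ax_t+Fv_t+w_{t+1},\qquad v_t=G\Lambda^{1/2}\bar u_t/\sqrt d,\qquad w_{t+1}=\omega_{t+1}+B\nu_t.
\end{equation}

\subsubsection{The effective gain}

We expose $G$ one query at a time, as in \citet{bhsw} and \citet{ch}.

\begin{lem}\label{lem:gain}
W.h.p., $\|v_t\|\le(g_t+2N^{-1/8})\|x_t\|$ for all $0\le t<T_0$.
\end{lem}

\begin{proof}
Define orthonormal vectors $\phi_1,\dots,\phi_{T_0}$ by Gram--Schmidt, so that $\Lambda^{1/2}u_t\in\operatorname{span}(\phi_1,\dots,\phi_{t+1})$. When no new direction is needed, add one by a fixed rule. Let $\Pi_t$ project onto the first $t$ vectors. Let $\mathcal G_t$ be generated by the seed, all the noises $\omega$ and $\nu$, and $G\phi_1,\dots,G\phi_t$. By induction, $x_t$, $\bar u_t$ and $\phi_{t+1}$ are $\mathcal G_t$-measurable, and given $\mathcal G_t$ the rows of $G(I-\Pi_t)$ are independent $\mathcal N(0,I-\Pi_t)$ vectors.

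Fix a unit vector $\xi\in\R^n$. Put $z=G^\top\xi$ and $\zeta_t=\phi_t^\top z$. Given $\mathcal G_{t-1}$, the variable $\zeta_t$ is standard Gaussian. Define
\[
M_t=z^\top\Pi_t\Lambda\Pi_tz-\tr(\Lambda\Pi_t),\qquad r_t=(I-\Pi_t)\Lambda\Pi_tz.
\]
Since $\Pi_tz=\Pi_{t-1}z+\zeta_t\phi_t$,
\begin{align*}
M_t-M_{t-1}&=2\zeta_t\,\phi_t^\top r_{t-1}+(\zeta_t^2-1)\,\phi_t^\top\Lambda\phi_t,\\
r_t&=(I-\phi_t\phi_t^\top)r_{t-1}+\zeta_t(I-\Pi_t)\Lambda\phi_t.
\end{align*}
The second identity gives $\E\|r_t\|^2\le\E\|r_{t-1}\|^2-\E(\phi_t^\top r_{t-1})^2+\mu_1^2$. Summing, $\sum_{s\le t}\E(\phi_s^\top r_{s-1})^2\le\mu_1^2t$. By the first identity, $M_t$ is then a martingale with $\E M_t^2\le6\mu_1^2t$.

Apply Doob's inequality to each of finitely many unit vectors $\xi$ whose quadratic forms determine a symmetric $n\times n$ matrix. W.h.p., for all $t\le T_0$,
\[
\|G\Pi_t\Lambda^{1/2}\|^2\le\tr(\Lambda\Pi_t)+N^{3/4}\le Ng_t^2+N^{3/4}.
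\]
The last step is Ky Fan's inequality $\tr(\Lambda\Pi_t)\le\lambda_1+\dots+\lambda_t$.

Given $\mathcal G_t$, the remaining vector $G(I-\Pi_t)\Lambda^{1/2}\bar u_t$ is centered Gaussian with covariance at most $\mu_1\|\bar u_t\|^2I_n$. By a union bound, w.h.p.\ its norm is at most $N^{1/4}\|\bar u_t\|$ for all $t<T_0$. Add the two parts and use $\|\bar u_t\|/\sqrt d\le\|x_t\|/\sqrt N$.
\end{proof}

\subsubsection{The initial growth}

Write $\R^n=E\oplus E'$, where $E$ is the real invariant subspace of the eigenvalues of modulus $a$, and $E'$ that of the other eigenvalues. Let $\gamma>0$ be so small that $a-3\gamma$ exceeds both $1$ and the moduli of the other eigenvalues. Choose norms with $|Ay|\ge(a-\gamma)|y|$ on $E$ and $|Ay|\le(a-3\gamma)|y|$ on $E'$. Put $|x|=\max\{|x^E|,|x^{E'}|\}$, and let $\mathcal K=\{x:|x^{E'}|\le|x^E|\}$. The triangle inequality gives
\begin{equation}\label{eq:cone}
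x\in\mathcal K,\quad |e|\le\gamma|x|\quad\Longrightarrow\quad Ax+e\in\mathcal K,\quad|Ax+e|\ge(a-2\gamma)|x|.
\end{equation}
It follows that $\rho(g)\ge a-2\gamma>1$ for some $g>0$. With \eqref{eq:gt}, this proves $\cE\ge cN$. The bound $\cE\le T_0\log a$ follows from $f\le\log a$.

\begin{lem}\label{lem:start}
For $\eta\in(0,1)$ there are $\theta_0,c_0,\ell_0>0$ with the following property. Fix $\theta\in(0,\theta_0]$ and $\ell\ge\ell_0$, and let $\tau_0=\lfloor\theta N\rfloor$. Then w.h.p.\ $\|x_{\tau_0}\|\ge e^{c_0\theta N}$, and the sequence $y_j=x_{\tau_0-\ell-1+j}$ has an $(\eta,\ell)$-free start.
\end{lem}

\begin{proof}
Take $\gamma<\eta/3$ above, and put $\bar\sigma=1+\sigma_0$. Given $B\in\cD$, the $w_t$ are independent centered Gaussian vectors with $\E|w_t|^2\le C\bar\sigma^2$. For large $d$ we also have $\E|\psi^*w_1|^2\ge c\bar\sigma^2$, because $\psi^*W\psi>0$. So the real or the imaginary part of $\psi^*w_1/\bar\sigma$ has a density bounded by a constant.

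Let $\tilde x_t=\sum_{s=1}^tA^{t-s}w_s$ be the state without feedback, and put $b_t=\bar\sigma a^t/t$. Conditioning on $w_2,w_3,\dots$ and using $|\psi^*x|\le C|x^E|$, we get
\[
\Pr\big(|\tilde x_t^E|\le4b_t\big)\le C/t.
\]
Moreover,
\[
\E|\tilde x_t^{E'}|\le C\bar\sigma t(a-3\gamma)^t,\qquad \Pr\big(|w_s|>\bar\sigma s\text{ for some }s>t\big)\le C/t.
\]
Given $\delta>0$, we can therefore fix $t_*$, independent of $d$, such that with probability at least $1-\delta$,
\[
|\tilde x_{t_*}^E|\ge4b_{t_*},\qquad|\tilde x_{t_*}^{E'}|\le b_{t_*},\qquad|w_s|\le\bar\sigma s\quad(s>t_*).
\]
We also take $t_*$ so large that $\gamma(a-2\gamma)^t/t_*\ge2(t+1)$ for all $t\ge t_*$.

By Lemma~\ref{lem:gain}, $\|v_t\|=o(1)\|x_t\|$ for $t<t_*$. Hence $|x_{t_*}-\tilde x_{t_*}|=o(1)\sum_{s\le t_*}|w_s|$, which w.h.p.\ is at most $b_{t_*}$. Then $x_{t_*}\in\mathcal K$ and $|x_{t_*}|\ge b_{t_*}$.

By Lemma~\ref{lem:gain} and \eqref{eq:gt}, there is $\theta_0<\kappa_0^2$, independent of $\delta$, such that $|Fv_t|\le\gamma|x_t|/2$ and $\|Fv_t\|\le\eta\|x_t\|/2$ for $t\le\theta_0N$. Induction with \eqref{eq:cone} now shows, for $t_*\le t\le\theta_0N$, that
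\[
x_t\in\mathcal K,\quad |x_t|\ge\frac{\bar\sigma(a-2\gamma)^t}{t_*},\quad |w_{t+1}|\le\frac\gamma2|x_t|,\quad|x_{t+1}|\ge(a-2\gamma)|x_t|.
\]
This gives the bound on $\|x_{\tau_0}\|$. During the $\ell+1$ steps before $\tau_0$, the ratio $\|w_{t+1}\|/\|x_t\|$ tends to $0$, which gives the first condition of a free start. By equivalence of norms, $\|y_\ell\|\ge c(a-2\gamma)^\ell\|y_0\|$, which gives the second for $\ell\ge\ell_0$. The failure probability is at most $\delta+o(1)$, and $\delta$ is arbitrary.
\end{proof}

\subsubsection{Accumulating the growth}

Fix a small $\varepsilon>0$. Let $I\ge1$ be the largest integer with $\rho((I+2)\varepsilon)>1$. For $1\le i\le I$, let $\tau_i$ be the last $t$ with $g_t\le i\varepsilon$. Since $I\varepsilon<\kappa_0$, \eqref{eq:gt} gives $\tau_I\le T_0$.

Apply Lemma~\ref{lem:growth} to the pairs $(g,g')=((i+1)\varepsilon,(i+2)\varepsilon)$, $1\le i\le I$. There are finitely many, so we may choose a common $\eta$, then a common $\ell$ that is also large enough for Lemma~\ref{lem:start}, and then a common $c$. In Lemma~\ref{lem:start} take $\theta\le\varepsilon^2/\mu_1$, so that $\tau_0\le\tau_1$. Work on the events of Lemmas~\ref{lem:gain} and~\ref{lem:start}, and on the event $\max_{t\le T_0}\|w_t\|\le d^2$. All three hold w.h.p.

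We claim that $\|x_t\|\ge c^I\|x_{\tau_0}\|$ for $\tau_0\le t\le\tau_I$. Suppose this holds up to some $t<\tau_I$. Since $d^2=e^{o(N)}$, we then have $\|w_{s+1}\|\le\eta\|x_s\|$ for $\tau_0\le s\le t$. For each $i$, the trajectory from time $\tau_0-\ell-1$ to time $\min\{t+1,\tau_i\}$ is therefore an $((i+1)\varepsilon,\eta)$-path with a free start. Apply Lemma~\ref{lem:growth} on each interval $[\tau_{i-1},\tau_i]\cap[\tau_0,t+1]$. Each loses at most a factor $c$, so the claim holds at $t+1$.

The lemma thus applies on all the full intervals. Since $c^I\|x_{\tau_0}\|\ge1$ for large $d$,
\[
\log\|x_{\tau_I}\|\ge\sum_{i=1}^I(\tau_i-\tau_{i-1})f((i+2)\varepsilon)\ge\sum_{t=\tau_0+1}^{T_0}f(g_t+3\varepsilon)\ge\cE-C\varepsilon N.
\]
The middle step uses $g_t\ge(i-1)\varepsilon$ for $t>\tau_{i-1}$, and $f(g_t+3\varepsilon)=0$ for $t>\tau_I$. The last step uses Lemma~\ref{lem:shift} and $\tau_0\le\varepsilon N$, so $C$ does not depend on $\varepsilon$.

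This holds w.h.p.\ for each fixed $\varepsilon$, and hence for some sequence $\varepsilon\to0$. Averaging over $B$ gives a deterministic $B\in\cD$ for which it holds w.h.p. Since $\cE\ge cN$, part (1) follows. \qed

\subsection{Upper bound (proof of Theorem~\ref{thm:main}(2))}

All estimates here are uniform over $B\in\cD$. W.h.p., $\|\omega_t\|\le d$ for all $t\le e^d$, and we assume this.

\subsubsection{Accuracy of the estimates}

\begin{lem}\label{lem:A}
W.h.p., Algorithm~\ref{alg:A} keeps $\|x_t\|\le e^{o(N)}$ and returns $\hat A$ with $\|\hat A-A\|\le d^{-5}$.
\end{lem}

\begin{proof}
The state is at most $C^{t_1}d^9=e^{o(N)}$. By Gaussian anticoncentration, w.h.p.\ $|\psi^*x_{t_1}|\ge a^{t_1}/d$. This exceeds every power of $d$, because $t_1/\log d\to\infty$. The impulses and the noise perturb $\psi^*x_t$ only by polynomial amounts, so no impulse violates the gain limit.

The matrix $(Bq_1\cdots Bq_n)$ has the law of $(B_1B_1^\top)^{1/2}Z$, where $Z$ is the $n\times n$ corner of a uniformly random orthogonal matrix of size $\alpha_1d$. Since $\sqrt{\alpha_1d}\,Z$ converges in law to a standard Gaussian matrix, w.h.p.\ $\sigma_{\min}(Z)\ge1/d$. By controllability, $\sum_{j<n}A^jB_1B_1^\top(A^j)^\top\succeq cI$ for large $d$. Hence every unit vector $\xi$ satisfies
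\begin{equation}\label{eq:pe}
\max_{1\le i\le n,\ 0\le j<n}|\xi^\top A^jBq_i|\ge c/d.
\end{equation}

We remove the free response by the Cayley--Hamilton theorem, as in \citet{willems}. Let $H$ be the maximum of $|\xi^\top x_t|$ over the $2n^2$ regression times, and let $s$ be the time of the $i$th impulse. The $n$ preceding steps give $|\xi^\top A^jx_{s-n}|\le H+Cd$ for $j<n$. Hence $|\xi^\top A^jx_{s-n}|\le C(H+d)$ for $j\le2n$. For $j<n$,
\[
x_{s+1+j}=A^{n+1+j}x_{s-n}+d^8A^jBq_i+\mathcal O(d).
\]
With \eqref{eq:pe}, this gives $H\ge cd^7$. So the regressor matrix has smallest singular value at least $cd^7$, and the least squares error is $\mathcal O(d^{-6})$.
\end{proof}

\begin{lem}\label{lem:gram}
W.h.p., $\big\|\kappa^2\sum_{i\le k}Bq_iq_i^\top B^\top-g_k^2W\big\|\le N^{-1/5}$ for all $k\le T_0$.
\end{lem}

\begin{proof}
Fix a bank $j$ and a unit vector $\xi$. Let $\Sigma_l$ be the partial sums of a sequence of independent squared standard Gaussians. Jointly in $l$, the contribution of the first $l$ basis vectors of the bank to the quadratic form at $\xi$ has the law of $\kappa^2\|B_j^\top\xi\|^2\Sigma_l/\Sigma_{\alpha_jd}$. By Kolmogorov's inequality, $\max_{l\le T_0}|\Sigma_l-l|=\mathcal O_P(\sqrt N)$. Also $\Sigma_{\alpha_jd}=\alpha_jd\,(1+\mathcal O_P(d^{-1/2}))$. By Assumption~\ref{as:side} and $d\ge\kappa_0^2N$, the contribution equals
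\[
(\mu_jl/N)\,\xi^\top W\xi+\mathcal O_P(N^{-1/4}),
\]
uniformly over $l\le\min\{T_0,\alpha_jd\}$. Sum over the banks, and use finitely many $\xi$ as in Lemma~\ref{lem:gain}.
\end{proof}

We work on these events from now on. Every executed step of a block has $\|x_t\|\ge d^6$, so
\[
x_{t+1}-\hat Ax_t=Bu_t+\mathcal O(d^{-5})\|x_t\|.
\]
Line~3 therefore gives $\hat F=\kappa BU+\mathcal O(d^{-5})$, whatever the earlier errors were. Line~5 then gives $\hat y_k=\kappa Bq_k+\mathcal O(d^{-4})$.

Consider a block that starts with counter $k$. Lemma~\ref{lem:gram} gives $\hat Y\hat Y^\top=g_k^2W+\mathcal O(N^{-1/5})$, and $g_k\le C$. By the definition of $U$, we have $\kappa BU=(\hat Y\hat Y^\top)^{1/2}+\mathcal O(d^{-3})$. The inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices yields
\begin{equation}\label{eq:Fhat}
\hat F=g_kF+\mathcal O(N^{-1/10}).
\end{equation}

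\subsubsection{Growth over a block}

Lemma~\ref{lem:gram} also gives $\kappa\|Bq_k\|\le C$ for $k\le T_0$. So every step of a block multiplies $\|x_t\|$ by at most $C$, and in line~5,
\[
x_{t+1}=(\hat A+\hat FK_i)x_t+\mathcal O(1/d)\|x_t\|.
\]
The $(g_k,0)$-paths are exactly the sequences generated by matrices $A+g_kFK$ with $\|K\|\le1$. We compare products one factor at a time, using \eqref{eq:Fhat} and the minimization in line~4. A complete block multiplies $\|x_t\|$ by at most
\begin{equation}\label{eq:block}
C\big(h_m(g_k)+C^mN^{-1/10}\big)=C\big(h_m(g_k)+o(1)\big).
\end{equation}

Fix $\varepsilon>0$ and round $g_k$ down to a multiple of $\varepsilon$. Only finitely many values arise, and $m\to\infty$. For large $d$, the logarithm of \eqref{eq:block} is thus at most $m(f(g_k-\varepsilon)+2\varepsilon)$, for every $k\le T_0$.

Blocks that start with $k=T_0$ do not increase the norm. Indeed, each $h_j$ is continuous in $g$, so $\rho(\kappa_0)<1$ implies $\rho(g^\circ)<1$ for some $g^\circ<\kappa_0$. For large $d$ we have $g_{T_0}\ge g^\circ$, and so \eqref{eq:block} tends to $0$.

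Number the other complete blocks $i=0,1,\dots$. Block $i$ starts with $im\le k<T_0$. Any collection of these blocks therefore increases $\log\|x_t\|$ by at most
\[
\sum_{i:\,im<T_0}m\big(f(g_{im}-\varepsilon)+2\varepsilon\big)\le m\log a+\sum_{t=1}^{T_0}f(g_t-\varepsilon)+2\varepsilon(T_0+m)\le\cE+C\varepsilon N,
\]
by monotonicity and Lemma~\ref{lem:shift}.

Finally, take any time during Algorithm~\ref{alg:B}. Go back to the last restart after a zero input in line~1, or to the end of Algorithm~\ref{alg:A} if there was none. The norm was then $e^{o(N)}$. Since then there have been only complete blocks and at most one unfinished block, which contributes a factor $C^{m+n}=e^{o(N)}$. Hence $\log X_T\le\cE+C\varepsilon N+o(N)$. As $\varepsilon$ is arbitrary, part (2) follows. \qed

\subsection{Optimism and regret (proofs of Theorem~\ref{thm:ofu} and Corollary~\ref{cor:regret})}

We first note that $J(\Theta_*^i)\le C$ for every mode and all large $d$. Indeed, this cost depends on the input matrix $B^i$ of the mode only through $B^iB^{i\top}$, which tends to a positive multiple of $W$. A fixed gain that stabilizes the limiting pair also stabilizes $(A,(B^iB^{i\top})^{1/2})$, at bounded cost.

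\begin{proof}[Proof of Theorem~\ref{thm:ofu}(1)]
The Riccati solution of a model satisfies
\[
P=Q+K^\top K+(\tilde A+\tilde BK)^\top P(\tilde A+\tilde BK).
\]
Taking traces proves the first claim. On the event \eqref{eq:opt}, the gain up to time $d$ is thus at most a constant $\kappa$, which we enlarge so that $\rho(\kappa)<1$. Replace the feedback by $0$ whenever it exceeds this gain. The result is a gain-$\kappa$ controller that w.h.p.\ has the same trajectory up to time $d$. Apply Theorem~\ref{thm:main}(1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ofu}(2)]
We count prediction errors with a determinant, in the manner of \citet{rvr}. Bounds on the state by way of finitely many model errors also appear in \citet{hldy}.

Let $\Delta_t=\Theta_*^i-\tilde\Theta_t$, and let $\tau\le t$ be the last update. Both models lie in the ellipsoid of time $\tau$. Also $V_\tau\preceq V_t$ and $\det V_t\le2\det V_\tau$, so $V_t\preceq2V_\tau$. Hence
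\begin{equation}\label{eq:cons}
\sum_{r<t}\|\Delta_t^\top z_r\|^2\le8\beta.
\end{equation}
Put $\gamma=1-\Upsilon$, $\Gamma=2S\bar\kappa/\gamma\ge2$ and $R=16S(\sqrt\beta+\bar w)/\gamma$. At all times,
\[
\|z_t\|\le3\bar\kappa\max\{\|x_t\|,R\},\qquad\|x_{t+1}\|\le4S\bar\kappa\max\{\|x_t\|,R\}.
\]
Call $t$ \emph{bad} if $R\le\|x_t\|<\|x_{t+1}\|$, and then write $\hat z_t=z_t/\|x_t\|$. Since
\[
\|x_{t+1}\|\le\Upsilon\|x_t\|+\|\Delta_t^\top z_t\|+2S\bar w,
\]
a bad time has $\|\Delta_t^\top\hat z_t\|>\gamma/2$. Let $H_t=(\gamma/8S)^2I+\sum_{r<t,\ r\text{ bad}}\hat z_r\hat z_r^\top$. By \eqref{eq:cons},
\[
\|H_t^{1/2}\Delta_t\|^2\le\gamma^2/16+8\beta/R^2<\gamma^2/4.
\]
At a bad time we thus have $\hat z_t^\top H_t^{-1}\hat z_t>1$, so $\det H_t$ more than doubles.

If there are $k$ bad times, the arithmetic--geometric mean inequality gives
\[
2^{k/(n+d_i)}\le1+144\,\Gamma^2k/(n+d_i).
\]
Therefore $k\le C(n+d_i)\log\Gamma$. Going back to the last time at which $\|x_t\|<R$ shows that $X_T\le R(4S\bar\kappa)^{k+1}$. This implies the stated bound.
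\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Every controller has $\mathcal R_T\ge\lambda_{\min}(Q)X_{T_0}^2-CT$. Ours has $\mathcal R_T\le T(\|Q\|+\kappa^2)X_T^2$. Since $T$ and $\kappa^2$ are at most $e^{o(N)}$, both claims follow from Theorem~\ref{thm:main}.
\end{proof}

\subsection{The example (proof of Corollary~\ref{cor:example})}

We first check \eqref{eq:S}. For a scalar model $(\tilde a,\tilde b)$ with $\tilde b\ne0$, the optimal closed-loop pole is $r=\tilde a/(1+P\|\tilde b\|^2)$, and the Riccati equation reads $P=Q+\tilde arP$. If $|\tilde a|\le3$ and $|r|\le1/4$, then $P\le4Q$, so $\|K\|^2\le P-Q\le3p$.

A mode with $j$ banks has $d_i=jd/p$ and $\|B^i\|^2=4j/p+o(1)$. Hence $\|\Theta_*^i\|_F^2\le8+o(1)$. Its pole $r$ lies in $(0,1/2)$ and satisfies
\[
(2/r-1)(1-2r)=Q\|B^i\|^2\ge4-o(1).
\]
The left side is at most $7/2$ for $1/4\le r<1/2$, so $r<1/4$. The remaining side information of \citet{cal} consists of upper bounds on $\|B^i\|$, on $\|A+B^iK(\tilde\Theta)\|$ and on cost differences between modes. The values $3$, $2+3\bar\kappa$ and $4p$ serve.

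For the lower bound, deadbeat control shows that $J(\Theta_*^i)-Q\le4/\|B^i\|^2=p/j+o(1)$. By \eqref{eq:opt} and Theorem~\ref{thm:ofu}(1), w.h.p.\ the squared gain is at most $p/j+1+o(1)\le3p/j$. Truncate the feedback as before, and apply Theorem~\ref{thm:main}(1) with $\kappa^2=\kappa_0^2=3p/j$. By Corollary~\ref{cor:modes},
\[
\log X_d\ge(\Phi-o(1))\,d_i/3\ge d_i/45.
\]

For the upper bound, w.h.p.\ Theorem~\ref{thm:ofu}(2) applies with $\bar w=d$ and $\beta\le d^{\mathcal O(1)}(1+\log X)$, where $X=\max\{1,X_{T_c}\}$. Here $\Gamma=8\sqrt{3p}$. Using $1+\log X\le X$, we obtain
\[
\sqrt X\le d^{\mathcal O(1)}\exp\big(C(1+d_i)\log^2\Gamma\big).
\]
The claim follows, since $\log d=o(d_i)$. \qed

\section{Appendix}\label{sec:appendix}

\subsection{Removing small errors from a path}

The errors $e_t$ in \eqref{eq:path} may point outside the range of $F$. The next lemma shows that a slight increase of the gain can still replace them.

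\begin{lem}\label{lem:shadow}
For $0\le g<g'$ there is $\varepsilon\in(0,1)$ with $\rho(g')\le\max\{1,\rho(g,\varepsilon)\}$.
\end{lem}

\begin{proof}
Let $L=\|A\|+g'\|F\|+1$, which bounds the one-step growth of all the paths below. By controllability, choose $K_0$ with $(A+FK_0)^n=0$. Put $\varepsilon=\zeta^{n+1}$, where $\zeta\in(0,1)$ is small. In this proof, $C$ and the required smallness of $\zeta$ depend only on $A,F,g,g'$.

Let $r>\max\{1,\rho(g,\varepsilon)\}$, and choose $M$ with $h_M(g,\varepsilon)\le r^M/2$. We show that every unit vector $x_0$ starts a $(g',0)$-path with $\|x_s\|\le r^s$ for some $1\le s\le M$. Concatenation then gives $h_m(g')\le L^Mr^m$ for all $m$. Hence $\rho(g')\le r$, which proves the lemma.

Take a $(g,\varepsilon)$-path with $y_0=x_0$ and $\|y_M\|\le r^M/2$. Call $t$ a \emph{drop} if $\|y_t\|\le\zeta\|y_{t-1}\|$. Let $s$ be the first drop, or $s=M$ if there is none. Drive the error-free system from $x_0$ with the inputs $v_t+K_0(x_t-y_t)$. Then
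\[
x_t-y_t=-\sum_{i=1}^{\min\{n,t\}}(A+FK_0)^{i-1}e_{t-i}.
\]
For $1\le t\le s$ we have $\|y_{t-i}\|\le\zeta^{1-i}\|y_{t-1}\|$, and so $\|x_t-y_t\|\le C\zeta^2\|y_{t-1}\|$. Unless $t$ is a drop, this is at most $C\zeta\|y_t\|$. At times $t<s$, therefore,
\begin{equation}\label{eq:margin}
\|x_t\|\ge(1-C\zeta)\|y_t\|,\qquad\text{and the input has norm at most }(g+C\zeta)\|y_t\|.
\end{equation}
For small $\zeta$, the sequence $x_0,\dots,x_s$ is thus a $(g',0)$-path.

If there is no drop, then $\|x_M\|\le2\|y_M\|\le r^M$. Otherwise $\|x_s\|\le C\zeta\|y_{s-1}\|$. If $s<n$, this is at most $C\zeta L^n\le1$. If $s\ge n$, add to the last $n$ inputs a sequence of size $\mathcal O(\|x_s\|)$ that steers $0$ to $-x_s$. At each time $s-n\le t<s$, this changes the state and the input by at most $C\zeta\|y_{s-1}\|\le C\zeta L^n\|y_t\|$. So \eqref{eq:margin} still holds with a larger $C$, and the new path ends at $0$.
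\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}

We show that every vector can be steered onto the line through $y_s$ in a bounded number of steps. A slow stretch of $y$ could then be copied from every initial state. The idea is that of invariant control sets in projective space \citep{ck,gw}. The argument below is direct and uses no result from that theory.

Take $\varepsilon$ and $L$ from Lemma~\ref{lem:shadow}. Since $\rho(g')>1$, we have $\rho(g,\varepsilon)\ge\rho(g')$. Put $\chi=\varepsilon/(2L)$ and $\vartheta=\chi^2$. Choose $\eta>0$ with
\[
\eta\le\chi\varepsilon/2,\qquad(1+\vartheta)(a-\eta)>a.
\]
Say that $z$ is \emph{aligned} with $y$ if $\operatorname{dist}(z,\R y)\le\chi\|z\|$. Scale the path so that $\|y_0\|=1$.

\medskip\noindent\emph{Step 1: if $z$ is aligned with $y_t$, one $(g,\varepsilon)$-step leads from $z$ to a multiple of $y_{t+1}$.}
Let $by_t$ be the orthogonal projection of $z$ onto $\R y_t$, so that $\|by_t\|\le\|z\|$. Then
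\[
by_{t+1}=Az+F(bv_t)+\big[be_t+A(by_t-z)\big].
\]
Here $\|bv_t\|\le g\|z\|$, and the bracket has norm at most $(\eta+L\chi)\|z\|\le\varepsilon\|z\|$.

\medskip\noindent\emph{Step 2: every unit vector $x$ starts a $(0,\varepsilon)$-path whose state at some time $i\le\ell$ is aligned with $y_i$.}
If $A^ix$ is aligned with $y_i$ for some $i\le\ell$, we are done. Otherwise, for every $t\le\ell$, the sine of the angle between the nonzero vectors $A^tx$ and $y_t$ exceeds $\chi$. Define
\[
z_0=x,\qquad z_t=A^tx+b_ty_t,\qquad b_t=\vartheta(1+\vartheta)^t\qquad(1\le t\le\ell).
\]
The angle bound gives $\|z_t\|\ge\chi b_t\|y_t\|$. The first step has error $\|b_1y_1\|\le2\vartheta L\le\varepsilon$. For $1\le t<\ell$,
\[
\|z_{t+1}-Az_t\|=b_t\|y_{t+1}-Ay_t+\vartheta y_{t+1}\|\le\frac{\eta+\vartheta L}{\chi}\|z_t\|\le\varepsilon\|z_t\|.
\]
So $z$ is a $(0,\varepsilon)$-path. By the free start,
\[
\frac{\|A^\ell x\|}{b_\ell\|y_\ell\|}\le\frac{\|A^\ell\|}{\vartheta\big((1+\vartheta)(a-\eta)\big)^\ell}.
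\]
By Gelfand's formula, this is at most $\chi/2$ for all large $\ell$. Then $z_\ell$ is aligned with $y_\ell$.

\medskip\noindent\emph{Step 3: shortcuts.}
Let $\ell<s\le t\le T$. We may assume $y_s\ne0$, and then $y_j\ne0$ for all $j\le s$. Partition the unit sphere into $M$ cells of diameter at most $\chi$. By Steps 1 and 2, any unit vector $x$ reaches a multiple of some $y_j$, $j\le s$, within $\ell+1$ steps.

While $j<s$, let $j'$ be the last index below $s$ for which $y_{j'}/\|y_{j'}\|$ lies in the same cell as $y_j/\|y_j\|$. Every multiple of $y_j$ is aligned with $y_{j'}$, so Step~1 leads to a multiple of $y_{j'+1}$. No cell is used twice. We therefore reach a multiple of $y_s$ after $k\le H$ steps, where $H=\ell+1+M$. Its norm is at most $L^k$.

Now follow the same multiple of $y_s,\dots,y_t$, and finish with $H-k$ uncontrolled steps. This is a $(g,\varepsilon)$-path of length $t-s+H$ whose final norm is at most $L^H\|y_t\|/\|y_s\|$. Since $x$ was arbitrary,
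\[
\rho(g')^{t-s}\le\rho(g,\varepsilon)^{t-s+H}\le h_{t-s+H}(g,\varepsilon)\le L^H\frac{\|y_t\|}{\|y_s\|}.
\]
The lemma follows with $c=L^{-H}$. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

For $1\le t\le T_0$ we have $g_t-g_{t-1}=\lambda_t/(N(g_t+g_{t-1}))\ge c/N$. For a level $y\in(0,\log a)$, let $g^y=\sup\{g:f(g)>y\}$. If $f(g_t-\varepsilon)>y\ge f(g_t+\varepsilon)$, then monotonicity gives $|g_t-g^y|\le\varepsilon$. At most $C(\varepsilon N+1)$ indices $t\le T_0$ satisfy this. Integrating over $y$ proves the lemma. \qed

\end{document}
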